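# The Gain from Tuning the Size of a Randomized Ensemble: An Exact Law in the Regression Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected mean-squared error of bagging or random forests decreases with the number of trees, but the error curve of an actual run typically drops below its limit and then returns. This raises a question: How much better than the infinite ensemble is the best ensemble met along a single run? We show that this gain has an explicit law. It equals the improvement in a kernel ridge regression objective, where the kernel is the covariance $\Sigma$ of the base learners, and the inverse penalty is random with density proportional to $\det(I+\theta\Sigma)^{-1/2}$. The law is exact for Gaussian learners in continuous time. For general learners with fourth moments and effective rank above two, it holds with a non-asymptotic, dimension-free error once the smallest ensembles are excluded. Lastly, for large effective rank, we find the hold-out sample size at which tuning the number of trees changes from harmful to helpful.

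*MSC:* Primary 62G08; secondary 60F17, 60J45, 68W20.

*Keywords:* random forests, bagging, ensemble size, potential theory.

## 1. Introduction

Bagging and random forests (Breiman, 1996, 2001) average many randomized predictors, and the infinite ensemble is normally treated as the ideal that a finite one should approach. From this viewpoint, Lopes, Wu and Lee (2019) studied the error of a growing ensemble as a random path, with the training data held fixed, and showed how to estimate how far it lies *above* its limit at a given size. However, the same path also goes *below* its limit, and every point on it is an ensemble that the user has already trained.

The aim of this paper is to describe the lowest point of the path: how deep it is, where it occurs, and whether a hold-out set can find it.

### 1.1. Background and setup

**Randomized regression ensembles.** Let $\mathcal D$ be a training set, and let $T_i(x)=\varphi(x;\mathcal D,\xi_i)$, where $\varphi$ is measurable and $\xi_1,\xi_2,\dots$ are i.i.d. and independent of $\mathcal D$. Bagging and random forests have this form. All probabilities are conditional on $\mathcal D$, which is omitted from the notation. Put
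$$\bar T_t=\frac1t\sum_{i=1}^tT_i,\qquad \bar T_\infty=\vartheta=\mathbb E T_1,\qquad U_i=T_i-\vartheta .$$

Let $(X,Y)\sim\nu$ be an independent test point with $\mathbb EY^2<\infty$, and let $\mu(x)=\mathbb E[Y|X=x]$. We regard the $T_i$ as elements of $\mathcal H=L_2(\mathrm{Law}(X))$, which is assumed separable.

**The error path.** For $1\le t\le\infty$, define
$$\mathrm{MSE}_t=\psi(\bar T_t),\qquad \psi(f)=\int(y-f(x))^2d\nu(x,y)=\psi(\mu)+\|f-\mu\|^2 .$$
If $\zeta_i=2\langle\vartheta-\mu,U_i\rangle$, and bars denote running averages, then
$$\mathrm{MSE}_t-\mathrm{MSE}_\infty=\bar\zeta_t+\|\bar U_t\|^2.\tag{1.1}$$

Let $\Sigma$ be the covariance operator of $T_1$, with kernel $\Sigma(x,x')=\operatorname{cov}(T_1(x),T_1(x'))$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Four parameters will be used throughout:
$$v=\operatorname{tr}\Sigma\in(0,\infty),\qquad r=\frac v{\lambda_1},\qquad \sigma^2=\operatorname{var}(\zeta_1),\qquad t_\star=\frac{v^2}{\sigma^2}.$$
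The number $r$ is the *effective rank*. The two terms in (1.1) have sizes $\sigma/\sqrt t$ and $v/t$, and they balance at $t=t_\star$.

**The problem to be solved.** For $1\le t_0\le t\le\infty$, we seek the law of the *gain*
$$\Gamma_{t_0,t}=\mathrm{MSE}_t-\inf_{t_0\le s\le t}\mathrm{MSE}_s .$$
This is the most that any rule for choosing a size between $t_0$ and $t$ can improve on the full ensemble.

Neither term in (1.1) can be neglected, since the first creates the dip and the second limits it. The problem is therefore a hitting problem for a running mean in infinite dimensions, involving the whole spectrum of $\Sigma$.

### 1.2. Related work and contributions

The existing theory on tuning the ensemble size concerns expected error. Probst and Boulesteix (2018) showed that $\mathbb E[\mathrm{MSE}_t]$ decreases in $t$, and argued against tuning. Mattei and Garreau (2025) extended this monotonicity to convex losses and exchangeable learners. These results settle the comparison of *deterministic* sizes, but do not apply to a size chosen after the run.

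A second line of work asks when an ensemble is large enough. It includes risk bounds (Scornet, 2016), bootstrap estimates (Lopes, 2019; Lopes, Wu and Lee, 2019), risk extrapolation (Du et al., 2023), and plateau searches (Porvatov, Dukhovny and Lange, 2026). The closest paper is that of Lopes, Wu and Lee, from which we take the framework, the decomposition (1.1), and the parameter $\sigma$. Their theorem concerns one fixed size, large enough for the quadratic term to be a remainder. We know of no earlier result on the law of the minimum.

**Contributions.** First, we find the exact law of the gain in a Brownian model, together with the conditional mean of the best ensemble. Second, we prove that the law of the gain extends to general ensembles, with an error that does not depend on the dimension or on eigenvalue decay. Third, we derive the limiting test error when the size is chosen on hold-out data, which gives a sharp criterion for when to tune.

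Several ingredients are classical. In finite dimensions with $\Sigma$ invertible, the first identity in Theorem 2.1 amounts to the equilibrium potential of an ellipsoid (Kellogg, 1929), read as a Brownian hitting probability. Lemma B.1 is a Hilbert space form of the potential of a heterogeneous ellipsoid (Chandrasekhar, 1969, Ch. 3). Lemma C.1 is a dimension-free, quantitative version of the Lyapunov argument of Peres, Popov and Sousi (2012), whose trace condition is our $r>2$. Brownian approximations to whole paths of running means appear in Robbins and Siegmund (1970) and Hjort and Fenstad (1992).

**Outline.** Section 2 describes the exact law, Section 3 gives the main result for general ensembles, and Section 4 treats hold-out tuning. Proofs are in the supplementary material.

## 2. The exact law

### 2.1. Ridge regression with a random penalty

For $\theta\ge0$, let $R_\theta=(I+\theta\Sigma)^{-1}$, and define
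$$\bar T_t^{\,\theta}=\bar T_t+\theta\Sigma R_\theta(\mu-\bar T_t),\qquad g_t(\theta)=\big\langle\bar T_t-\mu,\ \theta\Sigma R_\theta(\bar T_t-\mu)\big\rangle .$$
The function $\bar T_t^{\,\theta}$ is the ensemble corrected by a population kernel ridge regression of its residuals, with kernel $\Sigma$ and penalty $1/\theta$. The number $g_t(\theta)$ is the resulting improvement in the penalized objective:
$$g_t(\theta)=\mathrm{MSE}_t-\min_{h\in\mathcal H}\big\{\psi(\bar T_t+\Sigma^{1/2}h)+\|h\|^2/\theta\big\}.$$
When $\Sigma$ has rank at least three, there is a probability density on $(0,\infty)$ given by
$$p(\theta)\ \propto\ \det(I+\theta\Sigma)^{-1/2}=\prod_j(1+\theta\lambda_j)^{-1/2}.\tag{2.1}$$

Define the *Brownian ensemble* by $\bar T_s=\vartheta+W(1/s)$ for real $s\in(0,\infty]$, where $W$ is a Brownian motion in $\mathcal H$ with covariance $\Sigma$. At integer sizes, it has the law of an ensemble of Gaussian learners.

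**Theorem 2.1.** *Consider the Brownian ensemble with $\operatorname{rank}\Sigma\ge3$. Fix $t\in(0,\infty]$, and suppose $\sigma>0$ if $t=\infty$. Then $\mathrm{MSE}_s$ almost surely has a unique minimizer $s^*$ in $(0,t]$. Moreover, there is a random variable $\Theta$ with density (2.1), independent of $\bar T_t$, such that*
$$\mathrm{MSE}_t-\mathrm{MSE}_{s^*}=g_t(\Theta)\qquad\text{and}\qquad \mathbb E\big[\bar T_{s^*}\,\big|\,\bar T_t,\Theta\big]=\bar T_t^{\,\Theta}.$$

**Remarks.** The second identity says that choosing the best size acts, on average, as a kernel ridge regression. The law of its penalty depends only on the spectrum of $\Sigma$, and not on $\mu$, $\vartheta$, or $t$.

### 2.2. The size of the gain

From now on, $\Theta$ has density (2.1) and is independent of the ensemble.

**Proposition 2.1.** *Suppose $2<r_0\le r$. Then*
$$e^{-b}\le\mathbb P(v\Theta/2>b)\le(1+2b/r_0)^{1-r_0/2}\qquad(b\ge0),\tag{2.2}$$
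$$\mathbb P\big(g_t(\Theta)>b\,\|\bar T_t-\mu\|^2\ \big|\ \bar T_t\big)\le(1-b)^{r/2-1}\qquad(0\le b\le1).\tag{2.3}$$
*Equality holds in (2.3) when the nonzero eigenvalues are equal and $\bar T_t-\mu$ is a nonzero vector in the range of $\Sigma$.*

Integrating (2.3) shows that in the Brownian model, an oracle removes on average at most the fraction $2/r$ of the excess risk. This constant is sharp. Also,
$$\frac{\sigma^2\theta}{4(1+\theta v/r)}\le g_\infty(\theta)\le\frac{\sigma^2\theta}4 .$$
Hence, as $r\to\infty$, the gain over the infinite ensemble is asymptotically exponential with mean $\sigma^2/(2v)$.

## 3. Main result

We now return to arbitrary learners and integer sizes.

**Notation.** Define the kurtosis parameter
$$\kappa=\max\big\{\mathbb E\zeta_1^4/\sigma^4,\ \mathbb E\|U_1\|^4/v^2\big\},$$
where the first ratio is omitted if $\sigma=0$.

**Assumptions.**

**A1.** The ensemble has the form given in Section 1.1.

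**A2.** We have $\kappa<\infty$, and $r\ge r_0$ for some $r_0>2$.

The moment condition holds for regression trees, because their predictions are bounded given $\mathcal D$. The rank condition cannot be relaxed to $r\geq2$, because (2.1) is not integrable when $\Sigma$ has rank two.

**Theorem 3.1.** *Suppose that A1 and A2 hold. Let $1\le t_0\le t\le\infty$, and suppose $N=\min\{t,t_\star\}$ is finite. There are constants $c_0,c_1>0$, depending only on $r_0$, such that the following holds with*
$$\delta=c_0\Big(\frac\kappa{t_0}+\frac{t_0}N\Big)^{c_1}.$$
*For every real threshold $b$, which may be any measurable function of $\bar T_t$,*
$$\mathbb P\Big(g_t(\Theta)>b+\frac{\delta v}N\Big)-\delta\ \le\ \mathbb P(\Gamma_{t_0,t}>b)\ \le\ \mathbb P\Big(g_t(\Theta)>b-\frac{\delta v}N\Big)+\delta.\tag{3.1}$$
*Furthermore, when $t=\infty$,*
$$\sup_{b\in\mathbb R}\big|\mathbb P(\Gamma_{t_0,\infty}>b)-\mathbb P(g_\infty(\Theta)>b)\big|\le\delta.\tag{3.2}$$

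**Remarks.** Taking $t_0$ of order $\sqrt{\kappa N}$ makes $\delta$ a positive power of $\kappa/N$. Since $\sigma^2\le4\lambda_1\|\vartheta-\mu\|^2$, we have
$$t_\star\ge\frac{rv}{4\|\vartheta-\mu\|^2}.$$
So $t_\star$ is large when the infinite ensemble is accurate and the individual learners are noisy. Because $b$ may depend on $\bar T_t$, the theorem also describes the gain jointly with the final ensemble. For instance, $b=\mathrm{MSE}_t-\mathrm{MSE}_\infty$ gives the probability that some size in $[t_0,t]$ beats the infinite ensemble.

Under A1 and A2 alone, the smallest sizes must be excluded. To see this, let $\mathcal H=\mathbb R^3$ and $a=\vartheta-\mu\neq0$. Let $U_1$ equal $\pm a$ with probability $1/4$ each, and be standard Gaussian otherwise. As $a\to0$, we have $\kappa=O(1)$, $r\to3$, and $t_\star\to\infty$. Yet $\Gamma_{1,\infty}=\|a\|^2$ with probability at least $1/4$, while $g_\infty(\Theta)<\|a\|^2$ always.

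The result has two limitations. The exponent $c_1$ from our proof is small, and we have not optimized it. Also, when $r$ is large and $t\ll t_\star$, the bound (3.1) shows that the gain is small compared with $v/t$, but need not resolve its law.

## 4. Tuning with hold-out samples

In practice, $\psi$ is unknown. Suppose that $\tilde\psi$ is the mean-squared error on $m$ independent points from $\nu$, and that $\hat s$ minimizes $\tilde\psi(\bar T_s)$ over *all* sizes $1\le s\le t<\infty$. We allow $m=\infty$, meaning $\tilde\psi=\psi$. With $e=\vartheta(X)-Y$, define
$$\omega^2=4\,\mathbb E\big[e^2U_1(X)^2\big],\qquad \sigma_m^2=\sigma^2+\frac{\omega^2}m,\qquad N_m=\frac{v^2}{\sigma_m^2}.$$
We consider a sequence of problems in which every object may vary.

**A3.** We have $r\to\infty$, $\ \mathbb E\zeta_1^4=O(\sigma^4)$, $\ \mathbb EU_1(X)^4=O(v^2)$, and $v/\|U_1\|^2=O_P(1)$.

**A4.** For a fixed $C$, almost surely $\mathbb E[e^2|X]\ge\mathrm{MSE}_\infty/C>0$ and $\mathbb E[e^4|X]\le C\,\mathrm{MSE}_\infty^2$.

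Let $B_1,B_2$ be independent standard Brownian motions, and let $u^*$ maximize $B_1(u)-u$ over $u\ge0$.

**Theorem 4.1.** *Suppose that A1, A3, and A4 hold. Suppose also that $m\to\infty$, $N_m\to\infty$, $N_m=O(t)$, and $\sigma^2/\sigma_m^2\to\beta$. Then $N_m(1/\hat s-1/t)\to u^*$ in distribution, jointly with*
$$\frac v{\sigma_m^2}\big(\mathrm{MSE}_t-\mathrm{MSE}_{\hat s}\big)\ \xrightarrow{\ d\ }\ \beta B_1(u^*)+\sqrt{\beta(1-\beta)}\,B_2(u^*)-u^*.$$
*This limit has mean $\beta-\frac12$.*

**Remarks.** On the original scale, the mean of the limiting gain corresponds to
$$\frac{\sigma^2-\omega^2/m}{2v}.$$
In this sense, *tuning helps above the hold-out size $m_\star=\omega^2/\sigma^2$, and hurts below it*. This is a statement about the limit law, and we do not claim convergence of expectations.

With homoscedastic noise, $m_\star\ge r\,\psi(\mu)/\|\vartheta-\mu\|^2$, which can be very large. The case $m=\infty$ shows that the best size is of order $t_\star$.

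For an example, take a histogram estimator with $K\to\infty$ equiprobable cells, bagged by resampling independently within each cell. Assume bounded labels and a noise variance bounded below. Let $v_j$ be the resampling variance in cell $j$, let $a_j$ be the average of $\vartheta-\mu$ there, and suppose $K^{-1}\sum_ja_j^2v_j$ is bounded below. The eigenvalues of $\Sigma$ are $v_j/K$, and $\sigma^2=4K^{-2}\sum_ja_j^2v_j$. Independence across cells gives A3, and A4 is immediate. Both $t_\star$ and $m_\star$ are of order $K$, and the oracle gain is of order $1/K$.

# Supplementary Material

**Outline of proofs.** Appendix A derives the three theorems from the primary lemmas in Appendix B. Secondary lemmas and background facts are in Appendices C and D.

**Notation and conventions.** Write
$$a=\vartheta-\mu,\qquad Z_s=a+\bar U_s,\qquad G_s=\mathrm{MSE}_s-\mathrm{MSE}_\infty,\qquad Q_\theta(z)=\langle z,R_\theta z\rangle .$$
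Then $g_t(\theta)=\|Z_t\|^2-Q_\theta(Z_t)$ and $Q_\theta(z)\le\|z\|^2$. Let $\mathcal LF=\frac12\operatorname{tr}(\Sigma D^2F)$.

Fix a smooth nonincreasing function $\phi_0$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\phi_{\rho,L}(y)=\phi_0(L(y-\rho))$.

We may assume $r_0\le4$, and we set $\gamma=(r_0-2)/4\in(0,\frac12]$. The letters $c,c'$ denote positive constants that depend only on $r_0$ and may change between occurrences.

**The standard scaling.** In Section A.2 and Lemmas B.2, B.3, and C.1, we rescale labels and learners so that $v=N$. This leaves $\kappa$, $r$, and $t_\star$ unchanged. Put $\eta_i=U_i/\sqrt N$ and $A=\Sigma/N$. In those places, $R_\theta,Q_\theta,g_t,p$, and $\mathcal L$ are built from $A$ instead of $\Sigma$, which does not change $g_t(\Theta)$.

Then $\operatorname{tr}A=1$, $\|A\|\le1/r_0$, and
$$4\langle a,Aa\rangle=\frac N{t_\star}\le1,\qquad \mathbb E\bar\zeta_s^2\le\mathbb E\|\bar U_s\|^2=\frac Ns,\qquad\mathbb E|G_t|\le2.\tag{S.1}$$
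Since $p$ is decreasing, (2.2) gives
$$p(\theta)\le\min\{1/2,1/\theta\},\qquad\mathbb P(\Theta>M)\le cM^{-2\gamma}.\tag{S.2}$$

Let $\mathcal F_s$ be generated by the symmetric functions of $U_1,\dots,U_s$, together with $U_{s+1},U_{s+2},\dots$. These $\sigma$-fields decrease in $s$.

## Appendix A. High-level proofs

### A.1. Proof of Theorem 2.1

For $z\in\mathcal H$, let $V_u=z+W(u)$ and $\mathsf M(z)=\min_{u\ge0}\|V_u\|^2$. The minimum is attained, because transience in three coordinates gives $\|V_u\|\to\infty$. By the Markov property at time $1/t$, it suffices to study this process for a fixed starting point $z=Z_t$. Note that $\Sigma Z_t\ne0$ almost surely.

*The law of the minimum.* Let $z$ be arbitrary, $\phi=\phi_{\rho,L}$, and $H(z)=\int_0^\infty\phi(Q_\theta(z))p(\theta)d\theta$. Apply Itô's formula to $\phi\circ Q_\theta$ at a bounded stopping time $\tau$. Integrate over $\theta\le M$ using Lemma B.1, and let $M\to\infty$. Since $p(M)\to0$,
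$$\mathbb EH(V_\tau)=H(z)+2p(0)\,\mathbb E\int_0^\tau\phi'(\|V_u\|^2)\,du.$$

First stop when $\|V_u\|^2\le\rho$, or at time $k$, and let $k\to\infty$. We have $\phi'\le0$, and $H=1$ on this ball, so
$$\mathbb P(\mathsf M(z)\le\rho)\le H(z)\le\mathbb P(Q_\Theta(z)\le\rho+1/L).$$

Next stop when $\|V_u\|^2\le\rho+1/L$, or at time $k$. The integral now vanishes. Also, $H(V_k)\to0$, because $Q_\theta(V_k)\ge\|V_k\|^2/(1+\theta\lambda_1)$. Hence
$$\mathbb P(Q_\Theta(z)\le\rho)\le H(z)\le\mathbb P(\mathsf M(z)\le\rho+1/L).$$
Letting $L\to\infty$ yields
$$\mathsf M(z)\overset d=Q_\Theta(z)\qquad\text{for every }z\in\mathcal H.\tag{A.1}$$

If $\Sigma z\ne0$, then $\theta\mapsto Q_\theta(z)$ is continuous and strictly decreasing. Thus $\mathsf M(z)$ has no atoms, and we can realize $\Theta$ as the solution of $Q_\Theta(z)=\mathsf M(z)$. Its law does not depend on $z$, which gives the first identity and the independence.

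*Uniqueness.* For rational $u>0$, we have $\Sigma V_u\ne0$ almost surely. The minimum after time $u$ is then atomless given the past, so it almost surely differs from the minimum before $u$. Hence the minimizing time is unique. Let $V_*$ be the position at that time.

*The conditional mean.* Fix $h\in\mathcal H$. For $|\epsilon|\le1$, the minimum defining $\mathsf M(z+\epsilon h)$ can be restricted to a random compact interval that does not depend on $\epsilon$. By uniqueness, its minimizers converge as $\epsilon\to0$, and so its derivative at $0$ is $2\langle V_*,h\rangle$.

The difference quotients are bounded by a constant, since $\sqrt{\mathsf M}$ is 1-Lipschitz and $\mathsf M(z)\le\|z\|^2$. For $\chi\in C^1(\mathbb R)$, we may therefore differentiate the identity $\mathbb E\chi(\mathsf M(z+\epsilon h))=\mathbb E\chi(Q_\Theta(z+\epsilon h))$ given by (A.1). This yields
$$\mathbb E\big[\chi'(\mathsf M(z))\langle V_*,h\rangle\big]=\mathbb E\big[\chi'(Q_\Theta(z))\langle R_\Theta z,h\rangle\big].$$
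As $\chi'$ is an arbitrary continuous function, $\mathbb E[V_*|\Theta]=R_\Theta z$. Finally, $\mu+R_\theta Z_t=\bar T_t^{\,\theta}$. $\square$

### A.2. Proof of Theorem 3.1

The idea is to repeat the preceding argument while removing learners one at a time. Use the standard scaling, and put
$$\varepsilon=\frac\kappa{t_0}+\frac{t_0}N,\qquad L=\varepsilon^{-1/11},\qquad s_1=\lceil N/L\rceil .$$
We may assume $\varepsilon\le1$. Then $t_0\le N/L\le s_1\le t$ and $L^{10}\sqrt{\kappa/N}\le1/L$. Write "err" for any quantity bounded by $cL^{-c'}$.

Suppose first that $t<\infty$. Let $\Gamma'=\Gamma_{s_1,t}$ and $\mathcal E=\{\sup_{s\ge s_1}\|\bar U_s\|>L\}$. Lemma B.3, Doob's inequality, and (S.2) give
$$\mathbb P(\Gamma'\ne\Gamma_{t_0,t})+\mathbb P(\mathcal E)+\mathbb P(\Theta>L^3)\le\mathrm{err}.\tag{A.2}$$
Below, $H$ is the function in Lemma B.2.

*Upper bound.* Take $\rho=\|Z_t\|^2-b$. Let $\tau$ be the largest $s\in[s_1,t]$ for which $\|Z_s\|^2\le\rho$, or $\|\bar U_s\|>L$, or $s=s_1$. On $\{\Gamma'>b\}\setminus\mathcal E$, we have $\|Z_\tau\|^2\le\rho$, and so $H(Z_\tau)=\mathbb P(\Theta\le L^3)$. Since $\phi'\le0$, Lemma B.2 gives
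$$\mathbb P(\Gamma'>b)\le\mathbb EH(Z_\tau)+\mathrm{err}\le\mathbb EH(Z_t)+\mathrm{err}\le\mathbb P(g_t(\Theta)>b-1/L)+\mathrm{err}.$$

*Lower bound.* Take $\rho=\|Z_t\|^2-b-1/L$. Define $\tau$ as before, with the first condition replaced by $\|Z_s\|^2<\rho+1/L$. The sum in Lemma B.2 now vanishes, so
$$\mathbb P(g_t(\Theta)>b+1/L)\le\mathbb EH(Z_t)+\mathrm{err}\le\mathbb EH(Z_\tau)+\mathrm{err}.$$
Outside $\{\Gamma'>b\}\cup\mathcal E$, we have $\tau=s_1$ and $b\ge0$, whence $\rho+1/L\le\|Z_t\|^2$. Therefore
$$\mathbb EH(Z_\tau)\le\mathbb P(\Gamma'>b)+\mathbb P(\mathcal E)+\mathbb P\big(Q_\Theta(Z_{s_1})\le\|Z_t\|^2\big).$$
The last term is at most err by Lemma B.3. Together with (A.2), this proves (3.1) for finite $t$.

*The case $t=\infty$.* For all large finite $t$ we have $N=t_\star$. By the strong law, $\Gamma_{t_0,t}\to\Gamma_{t_0,\infty}$ and $g_t(\Theta)\to g_\infty(\Theta)$ almost surely. Hence (3.1) passes to the limit after doubling $c_0$.

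Moreover, (S.1) gives
$$g_\infty'(\theta)=\langle a,AR_\theta^2a\rangle\ge\frac1{4(1+\theta)^2}.$$
By (S.2), the probability that $g_\infty(\Theta)$ lies in a given interval of length $\delta\le1$ is at most
$$\mathbb P(\Theta>\delta^{-1/4})+2\delta(1+\delta^{-1/4})^2\le c\delta^{c'}.$$
This proves (3.2), after increasing $c_0$ and decreasing $c_1$. $\square$

### A.3. Proof of Theorem 4.1

A tilde marks a quantity computed with the empirical hold-out distribution in place of $\nu$. By Lemma C.2, it suffices to work conditionally on hold-out samples along which the limits in that lemma hold and $\tilde\kappa$ is bounded. Rescale so that $v=N_m$, which makes $\sigma_m^2=N_m$.

*Convergence of the paths.* Let $J_s$ be the average of $\langle U_i,U_j\rangle$ over $i<j\le s$. Then
$$\|\bar U_s\|^2-\frac vs=\frac1s\Big(\frac1s\sum_{i\le s}\|U_i\|^2-v\Big)+\frac{s-1}sJ_s,\qquad \mathbb EJ_s^2=\frac{2\operatorname{tr}\Sigma^2}{s(s-1)}\le\frac{4v^2}{rs^2}.$$
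Both averages are reverse martingales, and A3 gives $\kappa=O(1)$. So, for fixed $L$, Doob's inequality yields
$$\sup_{s\ge N_m/L}\big|\|\bar U_s\|^2-N_m/s\big|=o_P(1).$$
The same holds in the hold-out norm.

The vectors $(\tilde\zeta_i,\zeta_i)/\sqrt{N_m}$ have bounded fourth moments. Their variances tend to $1$ and $\beta$, and their covariance tends to $\beta$. Put $s(u)=\lceil N_m/u\rceil$ and $s(0)=\infty$. Donsker's theorem and time inversion give
$$\big(\tilde G_{s(u)},G_{s(u)}\big)\ \Rightarrow\ \Big(u-B_1(u),\ \ u-\beta B_1(u)-\sqrt{\beta(1-\beta)}B_2(u)\Big)\tag{A.3}$$
in the uniform topology on each $[\epsilon,L]$. Doob's inequality bounds the linear terms on $[0,\epsilon]$ by $O_P(\sqrt\epsilon)$, so (A.3) holds on $[0,L]$.

The limit is continuous with stationary increments, and $N_m/t$ is bounded. Hence the increments starting from $u=N_m/t$ have the same limit. The first increment process is minimized at $\hat u=N_m(1/\hat s-1/t)$.

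*Tightness of $\hat u$.* For fixed $s$, the linear term and the cross products in $\tilde G_s/v$ are $o_P(1)$. Thus
$$\tilde G_s/v\ge\|U_1\|^2/(s^2v)-o_P(1),\qquad\text{whereas}\qquad\tilde G_t/v=o_P(1).$$
By A3, $\mathbb P(\hat s<t_0)\to0$ for each fixed $t_0$.

Next, apply Lemma B.3 to the hold-out distribution, for which $\tilde N=\min\{t,\tilde t_\star\}$ is of order $N_m$. It shows that $\mathbb P(t_0\le\hat s\le\tilde N/L)$ is arbitrarily small when $t_0$ and $L$ are large. So $\hat u$ is tight. Since $u^*$ is almost surely unique, the continuous mapping theorem on $[0,L]$, followed by $L\to\infty$, gives the joint convergence.

*The mean.* For $d>0$, we have $\mathbb E\max_u(B_1(u)-du)=1/(2d)$. The maximum is convex in $d$, with derivative $-u^*$ at $d=1$. Monotone convergence of difference quotients gives $\mathbb Eu^*=1/2$, and hence $\mathbb EB_1(u^*)=1$. Independence gives $\mathbb EB_2(u^*)=0$. The mean is therefore $\beta-\frac12$. $\square$

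## Appendix B. Primary lemmas

**Lemma B.1.** *For smooth $\phi$, any $z\in\mathcal H$, and any $M>0$,*
$$\int_0^M\mathcal L(\phi\circ Q_\theta)(z)\,p(\theta)\,d\theta=2p(0)\phi'(\|z\|^2)-2p(M)\phi'(Q_M(z)).$$

*Proof.* The chain rule gives
$$\mathcal L(\phi\circ Q_\theta)(z)=\phi'(Q_\theta(z))\operatorname{tr}(\Sigma R_\theta)+2\phi''(Q_\theta(z))\langle z,\Sigma R_\theta^2z\rangle .$$
On the other hand,
$$p'(\theta)=-\tfrac12\operatorname{tr}(\Sigma R_\theta)p(\theta),\qquad \partial_\theta Q_\theta(z)=-\langle z,\Sigma R_\theta^2z\rangle.$$
So the integrand equals $-2\partial_\theta\{p(\theta)\phi'(Q_\theta(z))\}$. $\square$

**Lemma B.2.** *Assume A1, A2, and the standard scaling. Let $t<\infty$, $1\le L\le N$, and $s_1=\lceil N/L\rceil$. For an $\mathcal F_t$-measurable $\rho$, put*
$$\phi=\phi_{\rho,L},\qquad H(z)=\int_0^{L^3}\phi(Q_\theta(z))p(\theta)\,d\theta,\qquad\Delta_s=\frac N{s(s-1)}.$$
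*Let $\tau\in[s_1,t]$ be a random integer such that, for each $s\le t$, the event $\{\tau<s\}$ belongs to $\mathcal F_s$ and implies $\|\bar U_s\|\le L$. Then*
$$\bigg|\mathbb E\Big[H(Z_\tau)-H(Z_t)-2p(0)\sum_{\tau<s\le t}\Delta_s\phi'(\|Z_s\|^2)\Big]\bigg|\le cL^{10}\sqrt{\frac\kappa N}+\frac cL .$$

*Proof.* Since $\|a\|$ is not controlled, we work with the Hilbert norm
$$|h|^2=\|h\|^2+4\langle a,h\rangle^2 .$$
By (S.1), $\mathbb E|\eta_1|^2\le2$ and $\mathbb E|\eta_1|^4\le4\kappa$. Hence $\mathbb E|\eta_1|^3\le\sqrt{8\kappa}$.

*Derivative bounds.* Fix $\theta\le L^3$, and let $F=\phi\circ Q_\theta$. We have
$$DQ_\theta(a+w)h=2\langle a,h\rangle+2\langle R_\theta w-\theta AR_\theta a,h\rangle,$$
where $\|\theta AR_\theta a\|\le\frac12\sqrt\theta\,\|A^{1/2}a\|\le\sqrt\theta/4$. For $\|w\|\le L+1$, it follows that $|DQ_\theta(a+w)h|\le cL^{3/2}|h|$. Also, $|D^2Q_\theta[h,h]|\le2|h|^2$.

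Since $|\phi^{(j)}|\le cL^j$, the first three derivatives of $F$ at these points are bounded by $cL^8$ with respect to $|\cdot|$. Consequently, when $\|w\|\le L$, the second-order Taylor remainder at $a+w$ is at most $cL^8|h|^3$ for *every* increment $h$. For $|h|\le1$ this is Taylor's theorem. For $|h|>1$ it follows by bounding each term, since $0\le F\le1$.

*One step.* Let
$$d_s=Z_{s-1}-Z_s=\frac{\sqrt N(\bar\eta_s-\eta_s)}{s-1}.$$
Exchangeability gives $\mathbb E[d_s|\mathcal F_s]=0$ and $\mathbb E[d_s\otimes d_s|\mathcal F_s]=\Delta_s\hat A_s$. Here $\hat A_s$ is the average of $\frac12(\eta_i-\eta_j)^{\otimes2}$ over $i<j\le s$. In addition, $\mathbb E|d_s|^3\le c\sqrt\kappa N^{3/2}/s^3$.

The conditional mean of the quadratic Taylor term is
$$\Delta_s\Big\{\phi'(Q_\theta(Z_s))\operatorname{tr}(R_\theta\hat A_s)+2\phi''(Q_\theta(Z_s))\langle R_\theta Z_s,\hat A_sR_\theta Z_s\rangle\Big\}.$$
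Replacing $\hat A_s$ by $A$ turns this into $\Delta_s\mathcal LF(Z_s)$. The variance bound for U-statistics gives
$$\mathbb E\big|\operatorname{tr}\big(R_\theta(\hat A_s-A)\big)\big|+\mathbb E|\hat A_s-A|_\otimes\le c\sqrt{\kappa/s},$$
where $|\cdot|_\otimes$ is the Hilbert tensor norm induced by $|\cdot|$.

On $\{\tau<s\}$, the functional $\langle R_\theta Z_s,\cdot\rangle$ has dual norm at most $cL^{3/2}$. Thus, pathwise,
$$|\langle R_\theta Z_s,(\hat A_s-A)R_\theta Z_s\rangle|\le cL^3|\hat A_s-A|_\otimes .$$
Since $\rho$ and $\{\tau<s\}$ are $\mathcal F_s$-measurable, we obtain
$$\Big|\mathbb E\Big[1_{\{\tau<s\}}\big(F(Z_{s-1})-F(Z_s)-\Delta_s\mathcal LF(Z_s)\big)\Big]\Big|\le cL^8\sqrt\kappa\Big(\frac{N^{3/2}}{s^3}+\frac N{s^{5/2}}\Big).$$

*Summation.* The sum of the right side over $s>s_1$ is at most $cL^{10}\sqrt{\kappa/N}$. Now integrate over $\theta\le L^3$ and apply Lemma B.1. The upper boundary term contributes at most $c/L$, because $\sum_{s>s_1}\Delta_s\le L$, $\ p(L^3)\le L^{-3}$, and $|\phi'|\le cL$. $\square$

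**Lemma B.3.** *Assume A1, A2, and the standard scaling. Let $L\ge1$, $1\le t_0\le N/L$, and $s_1=\lceil N/L\rceil$. Then*
$$\mathbb P\Big(\min_{t_0\le s\le N/L}G_s\le G_t\Big)+\mathbb P\big(Q_\Theta(Z_{s_1})\le\|Z_t\|^2\big)\le c(\kappa/t_0)^\gamma+cL^{-\gamma/8}.$$

*Proof.* Let $S_s=\eta_1+\dots+\eta_s$. Consider a block $k\le s<2k$ with $k=2^jt_0\le N/L$, and put $u=N/k\ge L$. By Doob's inequality and Lemma C.1, the bounds
$$\sup_{s\ge k}|\bar\zeta_s|\le u^{3/4}\qquad\text{and}\qquad\inf_{s\ge k}\|S_s\|^2>8ku^{-1/4}$$
hold outside an event of probability at most $c(\kappa/k)^\gamma+cu^{-\gamma/4}$.

On the block, $\|\bar U_s\|^2\ge u\|S_s\|^2/(4k)$. The two bounds therefore imply $G_s>u^{3/4}\ge L^{3/4}$. The failure probabilities form two geometric series, and $\mathbb P(G_t>L^{3/4})\le2L^{-3/4}$. This handles the first term.

For the second term, expand
$$Q_\theta(a+w)-\|a\|^2=2\langle a,w\rangle+\langle w,R_\theta w\rangle-2\theta\langle Aa,R_\theta w\rangle-\theta\langle a,AR_\theta a\rangle .$$
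The third term is at most $\frac12\langle w,R_\theta w\rangle+2\theta^2\langle a,A^2R_\theta a\rangle$ in absolute value. Using $\|\theta AR_\theta\|\le1$ and (S.1), we get
$$Q_\theta(Z_{s_1})-\|a\|^2\ge\bar\zeta_{s_1}+\frac{\|\bar U_{s_1}\|^2}{2(1+\theta)}-\theta.\tag{B.1}$$

Note that $N/L\le s_1\le2N/L$. By Lemma C.1, (S.1), and (S.2), the bounds
$$\|\bar U_{s_1}\|^2\ge L^{7/8},\qquad|\bar\zeta_{s_1}|\le L^{5/8},\qquad G_t\le L^{5/8},\qquad\Theta\le L^{1/8}$$
hold outside an event of probability at most $c(\kappa/t_0)^\gamma+cL^{-\gamma/8}$. When they hold, the right side of (B.1) at $\theta=\Theta$ is at least $\frac14L^{3/4}-2L^{5/8}$. This exceeds $G_t$ if $L>12^8$. Smaller values of $L$ are absorbed into $c$. $\square$

## Appendix C. Secondary lemmas

**Lemma C.1.** *Assume A1, A2, and the standard scaling, and let $S_s=\eta_1+\dots+\eta_s$. For integers $k\ge1$ and any $y\ge0$,*
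$$\mathbb P\Big(\inf_{s\ge k}\|S_s\|^2\le y\Big)\le c\Big(\frac{\kappa+y}k\Big)^\gamma .$$

*Proof.* Let $f(w)=\ell^{-\gamma}$, where $\ell=K+\|w\|^2$ and $K>0$ is chosen below. Since $\operatorname{tr}A=1$ and $\|A\|\le1/r_0$,
$$\mathcal Lf(w)=-\gamma\ell^{-\gamma-1}+2\gamma(\gamma+1)\ell^{-\gamma-2}\langle w,Aw\rangle\le-\frac{2\gamma^2}{r_0}\ell^{-\gamma-1}.$$

We claim that the second-order Taylor remainder of $f(w+h)$ is at most $cK^{-1/2}\ell^{-\gamma-1}\|h\|^3$. If $\|h\|\le\sqrt\ell/2$, this follows from the bound $\|D^3f\|\le c\ell^{-\gamma-3/2}$ along the segment. Otherwise, the Taylor polynomial is at most $c\ell^{-\gamma-3/2}\|h\|^3$ in absolute value, and
$$f(w+h)\le K^{-\gamma}\le8K^{-\gamma}\ell^{-3/2}\|h\|^3\le8K^{-1/2}\ell^{-\gamma-1}\|h\|^3,$$
because $\gamma\le1/2$ and $\ell\ge K$. This proves the claim.

Since $\mathbb E\|\eta_1\|^3\le\sqrt\kappa$, taking $K$ to be a large constant multiple of $\kappa$ gives
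$$\mathbb Ef(w+\eta_1)\le f(w)-c'f(w)^{1+1/\gamma}.$$
Thus $f(S_s)$ is a positive supermartingale. By Jensen's inequality, its means satisfy $f_{s+1}\le f_s(1-c'f_s^{1/\gamma})$. Hence $f_{s+1}^{-1/\gamma}\ge f_s^{-1/\gamma}+c'$, and so $f_k\le ck^{-\gamma}$. The maximal inequality at level $(K+y)^{-\gamma}$ completes the proof. $\square$

**Lemma C.2.** *Under the conditions of Theorem 4.1, the following hold in probability over the hold-out sample:*
$$\tilde v/v\to1,\qquad\tilde r\to\infty,\qquad\tilde\sigma^2/\sigma_m^2\to1,\qquad\operatorname{cov}_\xi(\zeta_1,\tilde\zeta_1)/\sigma_m^2\to\beta .$$
*Also, $\tilde\kappa=O_P(1)$, and the hold-out norm satisfies $\mathbb E_\xi\big|\|U_1\|_\sim^2-\|U_1\|^2\big|=o_P(v)$.*

*Proof.* The case $m=\infty$ is immediate. Otherwise, A3 and Jensen's inequality show that $\mathbb E\Sigma(X,X)^2$ and $\mathbb E\|U_1\|_\sim^4$ are $O(v^2)$. The variance bound for a sample mean gives the claims about $\tilde v$ and $\|U_1\|_\sim^2$. Next,
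$$\mathbb E\operatorname{tr}\tilde\Sigma^2\le\operatorname{tr}\Sigma^2+m^{-1}\mathbb E\Sigma(X,X)^2=o(v^2),$$
which gives $\tilde r\to\infty$.

Write $\tilde\zeta_1$ as the average of the $m$ variables
$$\Phi_j=2(\vartheta(\tilde X_j)-\tilde Y_j)U_1(\tilde X_j).$$
Regard these as i.i.d. elements of $L_2(\mathrm{Law}(\xi_1))$ with mean $\zeta_1$. By A3 and A4, we have $\omega^2\asymp v\,\mathrm{MSE}_\infty$ and $\mathbb E\Phi_1^4=O(\omega^4)$. For a unit vector $h$ in this space,
$$\mathbb E\langle\Phi_1,h\rangle_\xi^2\le4\sqrt C\,\mathrm{MSE}_\infty\|\mathbb E[hU_1]\|^2\le4\sqrt C\,\mathrm{MSE}_\infty\lambda_1=O(\omega^2/r).$$
In particular, $\sigma^2=o(\omega^2)$, and
$$\mathbb E\langle\zeta_1,\tilde\zeta_1-\zeta_1\rangle_\xi^2=O\big(\sigma^2\omega^2/(rm)\big)=o(\sigma_m^4).$$

The variable $\|\tilde\zeta_1-\zeta_1\|_\xi^2$ has mean $(\omega^2-\sigma^2)/m$. Separating diagonal and off-diagonal terms shows that its variance is $O(\omega^4/m^3+\omega^4/(rm^2))$. These facts give the limits for $\tilde\sigma^2$ and the covariance.

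Finally, conditioning on $\xi_1$ gives $\mathbb E(\tilde\zeta_1-\zeta_1)^4=O(m^{-2}\mathbb E\Phi_1^4)$. Hence $\mathbb E\tilde\zeta_1^4=O(\sigma_m^4)$, and Markov's inequality gives $\tilde\kappa=O_P(1)$. $\square$

**Proof of Proposition 2.1.** Since $\lambda_j\le v/r_0$,
$$\frac v{2(1+\theta v/r_0)}\le-\frac{p'(\theta)}{p(\theta)}=\frac12\sum_j\frac{\lambda_j}{1+\theta\lambda_j}\le\frac v2 .$$
Thus $p(\theta)e^{v\theta/2}$ is nondecreasing, and $p(\theta)(1+\theta v/r_0)^{r_0/2}$ is nonincreasing. Monotone likelihood ratios imply stochastic ordering, which gives (2.2).

For (2.3), combine the case $r_0=r$ with
$$g_t(\theta)\le\|Z_t\|^2\frac{\theta\lambda_1}{1+\theta\lambda_1}.$$
Both steps are equalities in the stated case. $\square$

## Appendix D. Background results

**Itô's formula** (Da Prato and Zabczyk, 2014, Ch. 4). Suppose $F:\mathcal H\to\mathbb R$ and its first two derivatives are uniformly continuous on bounded sets and grow at most polynomially. Then $F(z+W(u))-\int_0^u\mathcal LF(z+W(u'))\,du'$ is a continuous martingale.

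**U-statistics** (Serfling, 1980, Ch. 5). A U-statistic $J_s$ of order at most two, with a square-integrable kernel $k$, is a reverse martingale for $(\mathcal F_s)$. It satisfies $\mathbb E\|J_s-\mathbb EJ_s\|^2\le2\mathbb E\|k\|^2/s$. The Hilbert-valued case follows coordinatewise.

**Donsker's theorem for arrays** (Prokhorov, 1956). Consider rowwise i.i.d. centered vectors in $\mathbb R^2$ with bounded fourth moments and convergent covariance matrices. Their normalized partial sum processes converge weakly, in the uniform topology on compact intervals, to Brownian motion with the limiting covariance.

**Brownian motion with drift.** For $d>0$, the maximum of $B_1(u)-du$ over $u\ge0$ is exponential with mean $1/(2d)$ (Doob, 1949). The maximizer is almost surely unique, by the argument used in Section A.1.
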